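# How many different loop filters it takes to stabilize reciprocal networks of delay-coupled clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow loop filters suppress noise in networks of phase-locked loops, but together with transmission-delays they can destabilize synchronization. Punetha and Wetzel found that unequal cut-off frequencies can restore stability for two clocks. We determine how many different filters are needed for this in networks of any size. We study the linear stability of phase-locked states with positive coupling slopes, for first-order filters, no feedback-delay, and loop gains in a fixed interval $[\alpha/\Lambda,\alpha]$. For reciprocal coupling and a common delay $\tau$, one set of $\lceil\alpha\tau\rceil$ filters with arbitrarily low cut-off frequencies stabilizes every network. No smaller set does so once the cut-off frequencies are low enough. For reciprocal coupling and arbitrary delays up to $\tau$, a set of $O(\alpha\tau\log\alpha\tau)$ filters suffices as $\alpha\tau\to\infty$. Without reciprocity, each strongly connected network can still be stabilized, but no finite set of slow filters serves all networks.

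## I. Introduction

Spatially distributed electronic systems need a common time reference. One way to provide it is to couple phase-locked loops (PLLs) mutually and let them agree on a frequency without a master clock [1–3]. Each PLL contains a low-pass loop filter, and a low cut-off frequency is desirable because it removes noise and intermodulation products. However, the filter also makes the clock inert. Without filters, the in-phase state of identical clocks is stable whenever the coupling function has positive slope there [4]. With slow filters and transmission-delays, the same state can become unstable [2].

Let $\alpha$ denote the loop gain, $b$ the inverse cut-off frequency and $\tau$ the delay. Networks of identical clocks decompose into independent modes, for which stability criteria are available [5,6]. For non-identical nodes there are sufficient conditions that hold on all topologies [7], such as the small-gain condition $2\alpha b\le1$ (see also [8]). This condition excludes slow filters. Indeed, for $\alpha\tau>1$, identical and sufficiently slow clocks are unstable on every bipartite network.

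Punetha and Wetzel [9] showed, from the characteristic equation and in experiment, that two clocks can be stabilized by giving them different cut-off frequencies. They left open how such effects depend on the number of clocks, the topology and the distribution of the heterogeneities.

Stabilization by heterogeneity is also known in other oscillator networks [10,11], and as mistuning in turbomachinery and vehicle platoons [12,13]. Montanari, Zanin and Motter [14] recently related it to the nonconvexity of the stability landscape in systems without delay. Barioni, Montanari and Motter [15] extended the master stability function to identical delay-coupled oscillators on degree-heterogeneous networks. To our knowledge, no earlier result shows that slow heterogeneous filters can stabilize an arbitrary delay-coupled network, or bounds the number of different filters required.

Here we do both, for linear stability of states with positive coupling slopes. For reciprocal coupling, the number of filters is bounded in terms of $\alpha\tau$ alone. For a common delay its worst-case value is exactly $\lceil\alpha\tau\rceil$.

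Sections II and III introduce the model and the stability problem. Section IV states the results, Sec. V gives explicit designs, and Sec. VI discusses their limits. All proofs are in the appendices.

## II. Networks of delay-coupled clocks

We use the phase model of Ref. [9] with first-order filters and no feedback-delay,

$$
b_k\ddot\phi_k(t)+\dot\phi_k(t)=\omega_k+\frac{K_k}{n_k}\sum_{l=1}^N c_{kl}\,h\big[\phi_l(t-\tau_{kl})-\phi_k(t)\big]. \tag{1}
$$

Clock $k$ has intrinsic frequency $\omega_k$, coupling strength $K_k>0$ and filter time constant $b_k=1/\omega_k^c>0$. The link weights satisfy $c_{kl}\ge0$ and $c_{kk}=0$, and $n_k=\sum_lc_{kl}$. Throughout, $N\ge2$ and the network is strongly connected.

## III. Phase-locked states and linear stability

A phase-locked state is a solution $\phi_k=\Omega t+\beta_k$. Its frequency and phases do not depend on the $b_k$, so the filters can be changed without moving the state.

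We call the state **restoring** if, on every link, $h$ is continuously differentiable near the relevant argument and

$$h'_{kl}=h'(-\Omega\tau_{kl}+\beta_l-\beta_k)>0 .$$

Its loop gains and its row-stochastic coupling matrix are

$$
\alpha_k=\frac{K_k}{n_k}\sum_lc_{kl}h'_{kl},\qquad P_{kl}=\frac{c_{kl}h'_{kl}}{\sum_jc_{kj}h'_{kj}} .
$$

Put $m_k=b_k/\alpha_k$. A perturbation $e^{\lambda t}x$ solves the linearized equation when $\Delta(\lambda)x=0$, where

$$
\Delta(\lambda)=\operatorname{diag}\big(m_k\lambda^2+\lambda/\alpha_k+1\big)-P(\lambda),\qquad P(\lambda)_{kl}=P_{kl}e^{-\lambda\tau_{kl}} . \tag{2}
$$

The root $\lambda=0$ of $\det\Delta$ corresponds to a common phase shift. The state is **stable** if this root is simple and all other roots have negative real part. It is **unstable** if some root has positive real part.

A restoring state is **reciprocal** if there are $d_k>0$ such that $w_{kl}=d_kP_{kl}$ is symmetric. This holds whenever $c_{kl}=c_{lk}$ and $h'_{kl}=h'_{lk}$. On an undirected network it therefore covers:

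- every restoring state of digital PLLs with XOR phase detectors, whose triangular coupling function has only one positive slope, for any frequencies, coupling strengths and delays;
- every restoring in-phase state with $\tau_{kl}=\tau_{lk}$, for any coupling function.

For reciprocal states we use the inner product $\langle x,y\rangle=\sum_kd_k\bar x_ky_k$ and its norm. Then $P$ is self-adjoint and $\|P\|=1$.

For identical gains, filters and delays, each eigenvalue $\zeta<1$ of $P$ gives a pair of roots with

$$
\operatorname{Re}\lambda=-\frac{1+\alpha\tau\zeta}{2b}+O(b^{-3/2})\qquad(b\to\infty), \tag{3}
$$

see Appendix B. Identical slow filters therefore fail whenever $P$ has an eigenvalue below $-1/(\alpha\tau)$.

## IV. Effects of filter heterogeneity on stability

In Theorems 1 and 2 we fix $\alpha>0$, $\Lambda\ge1$ and $\tau>0$, and put

$$T=\max(1,\alpha\tau).$$

A state is **admissible** if it is restoring and reciprocal and all its loop gains lie in $[\alpha/\Lambda,\alpha]$. Its network may have any size and topology. In the propositions, in Sec. V and in the appendices, we choose the unit of time so that $\alpha=1$.

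### A. Common transmission-delay

**Theorem 1.** *Let $r=\lceil\alpha\tau\rceil$.*

*(a) For every $b_0>0$ there are time constants $b^{(1)},\dots,b^{(r)}\ge b_0$, depending only on $\alpha,\Lambda,\tau,b_0$, with the following property. Every admissible state with delay $\tau$ on all links is stable for some assignment of these time constants to the clocks.*

*(b) Let $r\ge2$, and consider the in-phase state of $r$ clocks coupled all-to-all with equal weights, loop gains $\alpha$ and delay $\tau$. There is $b_*$ such that this state is unstable whenever all $b_k\ge b_*$ and the $b_k$ take fewer than $r$ values.*

Part (a) follows from an explicit criterion.

**Proposition 1.** *Consider an admissible state with delay $\tau$ on all links. Divide the clocks into ordered classes such that, for some $0\le\kappa\le1/T$,*

$$
\sum_{l\text{ in the class of }k}P_{kl}\le\kappa\qquad\text{for all }k. \tag{4}
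$$

*Suppose that $\alpha_kb_k\ge8T^2$ for all $k$, and that $m_l\ge R(m_k)\,m_k$ whenever $l$ is in a later class than $k$, where*

$$
R(m)=4+\frac{8T}{1-\kappa T+T^2/(24m)} . \tag{5}
$$

*Then the state is stable.*

The mechanism is as follows. For slow filters and unit gains, the effective damping of an oscillation with shape $x$ is about $\|x\|^2+\tau\langle x,Px\rangle$. Instability thus requires neighbors to swing against each other. At a given frequency, at most one class can resonate. The clocks in slower classes hardly move. The clocks in faster classes follow their neighbors, and their total contribution to $\langle x,Px\rangle$ is nonnegative. Only the links inside the resonant class can drive the oscillation, and Eq. (4) limits their weight. A decomposition lemma of Lovász [16] provides $\kappa=1/r$ on every network.

### B. Heterogeneous transmission-delays

With unequal delays, the argument above breaks down. A long link between two fast clocks can drive an oscillation if its ends follow resonant clocks that swing in opposite directions. These resonant clocks may be far apart. Nevertheless, only a logarithmic factor more filters are needed.

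**Theorem 2.** *Let*

$$
r=\lceil2T+1\rceil\,\big(1+\lceil\log_{3/2}(2T)\rceil\big). \tag{6}
$$

*For every $b_0>0$ there are time constants $b^{(1)},\dots,b^{(r)}\ge b_0$, depending only on $\alpha,\Lambda,\tau,b_0$, with the following property. Every admissible state with delays $0\le\tau_{kl}\le\tau$ is stable for some assignment of these time constants to the clocks. The assignment depends on the state only through $P$.*

The delays in the two directions of a link may differ. By Theorem 1(b), the number (6) is optimal up to a factor $O(\log 2T)$. There is again an explicit version.

**Proposition 2.** *For every reciprocal coupling matrix $P$ there is a division of the clocks into at most $r$ ordered classes, with $r$ as in Eq. (6), that depends only on $P$ and $T$ and has the following property. An admissible state with coupling matrix $P$ and delays in $[0,T]$ is stable if $\alpha_kb_k\ge512\,T^4$ for all $k$, and $m_l\ge136\,T^2m_k$ whenever $l$ is in a later class than $k$.*

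### C. Non-reciprocal coupling

**Theorem 3.** *(a) For every restoring state, reciprocal or not and with any delays, and for every $b_0>0$, there are $b_1,\dots,b_N\ge b_0$ that make the state stable.*

*(b) Fix $\alpha>0$, $\tau\ge0$ and $1/(2\alpha)<b_-\le b_+$. For all sufficiently large $N$, a restoring state of a directed ring of $N$ clocks with loop gains $\alpha$ and delay $\tau$ is unstable for every choice of $b_k\in[b_-,b_+]$.*

Thus heterogeneous filters stabilize each strongly connected network, but reciprocity cannot be dropped from Theorems 1 and 2.

## V. Explicit designs

In this section all states are restoring and reciprocal, with unit loop gains and a common delay $\tau=T>1$.

**Lattices and planar layouts.** The classes of a proper coloring satisfy Eq. (4) with $\kappa=0$. A network with chromatic number $\chi$ is therefore stabilized by the $\chi$ time constants

$$b^{(c)}=b\,(8T+4)^{c-1},\qquad c=1,\dots,\chi,$$

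for any $b\ge8T^2$. Two filters suffice for all bipartite networks. By the four color theorem [17], four suffice for all planar networks.

The ratio $8T+4$ has the right order. Two clocks with a fixed ratio $\rho=b_2/b_1$ are unstable for large $b_1$ if

$$\rho+\rho^{-1}<2T, \tag{7}$$

see Appendix B.

For example, let $T=2$. With identical filters, every bipartite network is unstable for all $b>0.76$ (Appendix B). With $b=32$ on one side and $b=640$ on the other, every bipartite network is stable. Either filter alone fails, and the checkerboard of the two works at every size.

**Random assignment.** Let $P_{kl}=1/n_k$ on all links, and let $n_{\min}$ be the smallest degree. Give each clock one of $r=\lceil4T\rceil$ time constants $b(16T+4)^{c-1}$, with $b\ge8T^2$, independently and uniformly at random. The number of neighbors that share the class of clock $k$ is binomial with mean $n_k/r$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-n_k/(3r)}$. Proposition 1 with $\kappa=1/(2T)$ then gives stability with probability at least $1-Ne^{-n_{\min}/(3r)}$.

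## VI. Discussion and application

The stabilization found in Ref. [9] for two clocks extends to every strongly connected network in a restoring state. For reciprocal coupling, a fixed set of filters serves networks of all sizes, and the loop gains need not be reduced. The hypotheses of Propositions 1 and 2 are inequalities that do not involve $N$. Fabrication tolerances can therefore be absorbed by margins that do not grow with the network.

The results concern linear stability. They do not bound basins of attraction or decay rates, and they do not cover feedback-delays or higher-order filters. We have also minimized only the number of filters. In our construction the range of the time constants grows at least exponentially with that number, and doubly exponentially in Theorem 1 when $\alpha\tau$ is an integer. For bounded chromatic number the range is polynomial in $\alpha\tau$.

Two questions remain open: whether a polynomial range suffices for all reciprocal networks, and whether the logarithm in Theorem 2 is necessary.

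## Appendix A: Neutral modes

**Lemma 1.** *Consider Eq. (2) for a reciprocal state. Suppose that, for each $s\in[0,1]$, replacing the delays by $s\tau_{kl}$ while keeping $P$, $\alpha_k$ and $m_k$ fixed gives no root $\lambda=i\nu$ with $\nu>0$. Then the state is stable.*

*Proof.* Call the modified matrix $\Delta_s$. The matrix $\Delta_s(0)=1-P$ has rank $N-1$, right null vector $\mathbf 1$ and left null vector $d$. Hence $(\det\Delta_s)'(0)$ is a nonzero multiple of

$$d^{\mathsf T}\Delta_s'(0)\mathbf 1=\sum_kd_k/\alpha_k+s\sum_{k,l}w_{kl}\tau_{kl}>0 .$$

So the zero root is simple. By conjugate symmetry, the entire function $\det\Delta_s(\lambda)/\lambda$ has no zero on the imaginary axis.

Suppose $\Delta_s(\lambda)x=0$ with $x\ne0$ and $\operatorname{Re}\lambda\ge0$. A row $k$ at which $|x_k|$ is maximal gives

$$|m_k\lambda^2+\lambda/\alpha_k+1|\le1. \tag{A1}$$

Such roots are thus bounded uniformly in $s$. By the argument principle, the number of roots in the open right half-plane does not depend on $s$. At $s=0$ every root satisfies

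$$\lambda^2\sum_kd_km_k|x_k|^2+\lambda\sum_kd_k|x_k|^2/\alpha_k+\langle x,(1-P)x\rangle=0 .$$

The first two coefficients are positive and the last is nonnegative, so this number is zero. ∎

The proofs of Propositions 1 and 2 use only that the delays are at most $T$, and equal in the first case. Both properties survive multiplication by $s\in[0,1]$. It therefore suffices to exclude a **neutral mode**, that is, a solution of

$$
P(i\nu)x=(1-u+iv)x,\qquad\|x\|=1,\quad\nu>0, \tag{A2}
$$

where $u$ and $v$ are diagonal with $u_k=m_k\nu^2$ and $v_k=\nu/\alpha_k$.

Suppose $\alpha_kb_k\ge B$ for all $k$. Since $\alpha_k\le1$, also $m_k\ge B$. Equation (A1) gives $u_k\le2$ for some $k$. Therefore

$$
\nu^2\le\frac2B,\qquad v_k\ge\nu,\qquad v_k^2=\frac{u_k}{\alpha_kb_k}\le\frac{u_k}B . \tag{A3}
$$

Entrywise comparison with $P$ gives $\|P(i\nu)\|\le1$ and $\|P(i\nu)-P\|\le\nu T$.

Given a threshold $\delta>0$, we split the clocks into three sets. Let $J$ be the first class that contains a clock with $u_k>\delta$, or the last class if there is no such clock. Let $F$ be the union of the earlier classes and $H$ the union of the later ones. Then $u_k\le\delta$ on $F$. If $H\neq\emptyset$, then $J$ contains a clock with $u_k>\delta$.

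We write $x_F$ for $x$ with the entries outside $F$ set to zero, and likewise for other sets. Since $\|P(i\nu)x\|\le1$, Eq. (A2) gives, for any $a>0$,

$$
u_l\ge1+a\ \text{ for all }l\in H\quad\Longrightarrow\quad\|x_H\|\le1/a. \tag{A4}
$$

We also need the weighted form of Lovász's lemma [16].

**Lemma 2.** *Given symmetric nonnegative weights between distinct points of a finite set, there is a partition into $r$ possibly empty parts such that each point has at most a fraction $1/r$ of its total weight inside its own part.*

*Proof.* Choose a partition that minimizes the total weight inside the parts. A point violating the claim could be moved to the part to which it has least weight, and this would lower the total. ∎

## Appendix B: Common transmission-delay

### Proof of Proposition 1

Suppose there is a neutral mode. Take $B=8T^2$ and $\delta=1/4$. By Eq. (A3), $\nu\tau\le\nu T\le1/2$.

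*Step 1: $\langle x,Px\rangle$ must be sufficiently negative.* Here $P(i\nu)=e^{-i\nu\tau}P$, and $\langle x,Px\rangle$ is real. Taking the inner product of Eq. (A2) with $x$ and then the imaginary part gives

$$-\sin(\nu\tau)\,\langle x,Px\rangle=\langle x,vx\rangle\ge\nu .$$

Since $t/\sin t\ge1+t^2/6$ on $(0,\pi)$, it follows that

$$
-\langle x,Px\rangle\ge\frac{\nu}{\sin\nu T}\ge\frac1T+\frac{T\nu^2}6 . \tag{B1}
$$

*Step 2: the fast clocks contribute a nonnegative amount.* We have $(Px)_k=z_kx_k$ with $z_k=e^{i\nu\tau}(1-u_k+iv_k)$. On $F$ we have $u_k\le1/4$ and $v_k\le1/\sqrt{32}$, so

$$\operatorname{Re}z_k=(1-u_k)\cos\nu\tau-v_k\sin\nu\tau\ge\frac34\cdot\frac78-\frac1{2\sqrt{32}}>\frac12 .$$

Hence $2\operatorname{Re}\langle x_F,Px\rangle\ge\|x_F\|^2\ge\langle x_F,Px_F\rangle$. With $y=x_J+x_H$,

$$\langle x,Px\rangle=\langle y,Py\rangle+2\operatorname{Re}\langle x_F,Px\rangle-\langle x_F,Px_F\rangle\ge\langle y,Py\rangle .$$

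*Step 3: the remaining clocks contribute too little.* By Eq. (4) and the symmetry of $w$,

$$|\langle x_J,Px_J\rangle|\le\sum_{k\in J}|x_k|^2\sum_{l\in J}w_{kl}\le\kappa .$$

Moreover, $\langle y,Py\rangle=\langle x_J,Px_J\rangle+\operatorname{Re}\langle x_H,P(2x_J+x_H)\rangle$ and $\|2x_J+x_H\|\le2$. Therefore

$$-\langle x,Px\rangle\le\kappa+2\|x_H\| . \tag{B2}$$

If $H$ is empty, this contradicts Eq. (B1), because $\kappa\le1/T$. Otherwise choose $k\in J$ with $m_k\nu^2>1/4$. Every $l\in H$ then has $u_l\ge R(m_k)/4$. Equations (5) and (A4) give

$$2\|x_H\|\le\frac1T-\kappa+\frac T{24m_k}<\frac1T-\kappa+\frac{T\nu^2}6 .$$

Again Eq. (B2) contradicts Eq. (B1). ∎

### Proof of Theorem 1(a)

Note that $r=\lceil T\rceil$. Lemma 2, applied to the weights $w_{kl}$, gives $r$ classes that satisfy Eq. (4) with $\kappa=1/r\le1/T$. With $B=8T^2$, define

$$
b^{(1)}=\max(b_0,\Lambda B),\qquad b^{(c+1)}=\Lambda b^{(c)}\,R(\Lambda b^{(c)}), \tag{B3}
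$$

and assign $b^{(c)}$ to class $c$. We have $b_k\le m_k\le\Lambda b_k$, and $R$ is increasing and larger than one. So all hypotheses of Proposition 1 hold. ∎

### Proof of Eq. (3) and Theorem 1(b)

For identical clocks, the mode with eigenvalue $\zeta<1$ obeys

$$b\lambda^2+\lambda+1-\zeta e^{-\lambda\tau}=0 . \tag{B4}$$

Put $b=\varepsilon^{-2}$ and $\lambda=\varepsilon z$. The equation becomes $z^2+\varepsilon z+1-\zeta e^{-\varepsilon\tau z}=0$. At $\varepsilon=0$ it has the simple root $z=i\sqrt{1-\zeta}$, and implicit differentiation gives $dz/d\varepsilon=-(1+\zeta\tau)/2$ there. This proves Eq. (3).

In Theorem 1(b), two clocks $k$ and $l$ share a time constant $b$. The vector $x=e_k-e_l$ satisfies $Px=-x/(r-1)$ and vanishes at all other clocks. Whatever the other filters are, every root of Eq. (B4) with $\zeta=-1/(r-1)$ is therefore a root of $\det\Delta$. Since $r-1<\tau$, we have $1+\zeta\tau<0$. Equation (3) gives instability for all sufficiently large $b$. ∎

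### The instabilities quoted in Sec. V

For two clocks with $b_1=\varepsilon^{-2}$ and $b_2=\rho b_1$, the same substitution gives

$$(z^2+\varepsilon z+1)(\rho z^2+\varepsilon z+1)=e^{-2\varepsilon Tz}.$$

At $\varepsilon=0$ the root $z=i\sqrt{1+1/\rho}$ is simple, and

$$\frac{dz}{d\varepsilon}=\frac{2T-\rho-\rho^{-1}}{2(1+\rho)} .$$

This proves the claim in Eq. (7).

A bipartite network has the eigenvalue $\zeta=-1$. For $\tau=2$, a root $\lambda=i\nu$ of Eq. (B4) requires $\nu=\sin2\nu$ and $b\nu^2=1+\cos2\nu$. The only solution is $|\nu|\approx0.948$, $b\approx0.758$. The number of unstable roots is thus constant for $b>0.76$, and it is positive by Eq. (3).

## Appendix C: Heterogeneous transmission-delays

Put

$$\eta=\frac1{2T},\qquad D=\operatorname{diag}(d_k),\qquad M=D(1+\eta-P).$$

The matrix $M$ is symmetric, and $M\succeq\eta D$. We choose the classes so that the clocks of one class interact weakly even through paths of faster clocks. Such paths are summed by a Schur complement, or Kron reduction [18]. The repeated elimination of diagonally dominant blocks below is modeled on fast Laplacian solvers [19].

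**Lemma 3.** *There is a partition into at most $r$ ordered classes, with $r$ as in Eq. (6), with the following property. Let $J$ be a class and $F$ the union of the earlier classes. Then $S^J=M_{JJ}-M_{JF}M_{FF}^{-1}M_{FJ}$ satisfies*

$$\sum_{j\in J\setminus\{i\}}|S^J_{ij}|\le\eta d_i\qquad(i\in J). \tag{C1}$$

*Proof.* We create the classes in stages. Let $U$ be the set of clocks not yet assigned, and let $S$ be the Schur complement of $M$ onto $U$. Write $S=\Theta-s$, where $\Theta=\operatorname{diag}(\theta_i)$ and $s$ has zero diagonal. Let $g=S\mathbf1$. We maintain

$$s_{ij}\ge0,\qquad g_i>0,\qquad\theta_i\le(1+\eta)d_i ,$$

and we track $p=\min_{i\in U}g_i/\theta_i$. Initially $S=M$ and $p/(1-p)=\eta$.

*Choosing a block.* If $p\ge1/2$, let $A=U$. Otherwise split $U$ into two parts by Lemma 2 with weights $s_{ij}$, and let $A$ be one of them. In both cases

$$\sum_{j\in A}s_{ij}\le\theta_i/2\qquad(i\in A).$$

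Hence the symmetric nonnegative matrix

$$Q=\sum_{t\ge0}s_{AA}\,(\Theta_A^{-1}s_{AA})^t$$

has $i$th row sum at most $\theta_i\le(1+\eta)d_i$.

*Creating classes.* Apply Lemma 2 to the off-diagonal entries of $Q$ to divide $A$ into $\lceil2T+1\rceil$ classes. Append them, in any order, to the list of classes. Each $i\in A$ has $Q$-weight at most $(1+\eta)d_i/(2T+1)=\eta d_i$ to the rest of its class.

Let $J$ be one of these classes and $A'$ the union of the earlier classes inside $A$. Schur complements can be taken successively, so $S^J=S_{JJ}-S_{JA'}S_{A'A'}^{-1}S_{A'J}$. Expand the inverse in its Neumann series. For $i\ne j$, this expresses $-S^J_{ij}$ as a sum of nonnegative weights of paths from $i$ to $j$ with interior in $A'$. The entry $Q_{ij}$ is the same sum over all paths with interior in $A$. Thus $|S^J_{ij}|\le Q_{ij}$, which proves Eq. (C1).

*Counting the stages.* If $A\ne U$, eliminate $A$ and denote the new quantities by primes. Since $S_{AA}^{-1}\ge\Theta_A^{-1}\ge0$ entrywise, the off-diagonal entries stay nonpositive and $\theta_i'\le\theta_i$. By Lemma 2, each $i\in U\setminus A$ has at least half of its weight $\theta_i-g_i$ to $A$. Its new row sum is therefore

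$$g_i'=g_i+\sum_{f\in A}s_{if}\,(S_{AA}^{-1}g_A)_f\ge g_i+\frac p2(\theta_i-g_i).$$

The maintained properties persist, and $p'\ge p+p(1-p)/2$. Consequently

$$\frac{p'}{1-p'}\ge\frac{3-p}{2-p}\cdot\frac p{1-p}\ge\frac32\cdot\frac p{1-p},$$

where the left side is infinite if $p'=1$. After at most $\lceil\log_{3/2}(1/\eta)\rceil$ stages we have $p\ge1/2$, and the next stage is the last. ∎

The next lemma compares a vector with its entrywise modulus, as in the theory of Dirichlet forms [20]. Define

$$\Gamma(y)=\sum_{k,l}w_{kl}\big(|y_k||y_l|-\operatorname{Re}\bar y_ky_l\big).$$

Every summand is nonnegative, so $\Gamma$ measures the opposition between neighbors without cancellation between links.

**Lemma 4.** *Let $J$ and $F$ be as in Lemma 3. Every complex vector $y$ supported on $F\cup J$ satisfies*

$$\Gamma(y)\le2\eta\|y_J\|^2+\eta^{-1}\big\|\big((1+\eta-P)y\big)_F\big\|^2 .$$

*Proof.* We have $\Gamma(y)=y^*My-|y|^{\mathsf T}M|y|$. Completing the square, with $z=(My)_F$, gives

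$$y^*My=y_J^*S^Jy_J+z^*M_{FF}^{-1}z,\qquad |y|^{\mathsf T}M|y|\ge|y_J|^{\mathsf T}S^J|y_J| .$$

The diagonal terms of the two forms in $S^J$ agree. By Eq. (C1), their difference is at most

$$2\sum_{i\ne j}|S^J_{ij}||y_i||y_j|\le2\eta\|y_J\|^2 .$$

Finally, $M_{FF}\succeq\eta D_{FF}$ gives $z^*M_{FF}^{-1}z\le\eta^{-1}z^*D_{FF}^{-1}z$, which is the second term of the claim. ∎

### Proof of Proposition 2 and Theorem 2

Use the classes of Lemma 3, and suppose there is a neutral mode. Take $B=512T^4$ and $\delta=1/(8T)$. On $H$ we have $u_l\ge136T^2\delta=17T\ge1+16T$. Equations (A3) and (A4) give

$$
\nu\le\frac1{16T^2},\qquad\|x_H\|\le\frac1{16T},\qquad v_k\le\frac1{64T}\quad(k\in F). \tag{C2}
$$

*Step 1: $\Gamma$ must be large.* Put $\xi_{kl}=\bar x_kx_l$. By symmetry, $\sum_{k,l}w_{kl}\operatorname{Im}\xi_{kl}=0$. Taking the inner product of Eq. (A2) with $x$ and then the imaginary part therefore gives

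$$
1\le\frac{\langle x,vx\rangle}\nu=-\sum_{k,l}w_{kl}\frac{\sin\nu\tau_{kl}}\nu\operatorname{Re}\xi_{kl}+\sum_{k,l}w_{kl}\frac{\cos\nu\tau_{kl}-1}\nu\operatorname{Im}\xi_{kl}.
$$

Since $\sum w_{kl}|\xi_{kl}|\le1$, the second sum is at most $\nu T^2/2$.

In the first sum, $0\le\nu^{-1}\sin\nu\tau_{kl}\le T$. The pairs with an index in $H$ contribute at most $2T\|x_H\|$. For the other pairs we use $\max(0,-\operatorname{Re}\xi)\le(|\xi|-\operatorname{Re}\xi)/2$. With $y=x_F+x_J$, this yields

$$
1\le\frac T2\Gamma(y)+2T\|x_H\|+\frac{\nu T^2}2\le\frac T2\Gamma(y)+\frac5{32}. \tag{C3}
$$

*Step 2: $\Gamma$ is small.* By Eq. (A2),

$$\big((1+\eta-P)y\big)_F=\eta x_F+e,\qquad e=\Big((u-iv)x+\big(P(i\nu)-P\big)x+Px_H\Big)_F .$$

From Eq. (C2),

$$\|e\|\le\frac1{8T}+\frac1{64T}+\frac1{16T}+\frac1{16T}=\frac{17}{64T}.$$

Lemma 4 and $\|\eta x_F+e\|^2\le2\eta^2\|x_F\|^2+2\|e\|^2$ now give

$$\frac T2\Gamma(y)\le T\eta\big(\|x_J\|^2+\|x_F\|^2\big)+\frac T\eta\|e\|^2\le\frac12+2\Big(\frac{17}{64}\Big)^2<\frac23 .$$

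This contradicts Eq. (C3) and proves Proposition 2. Theorem 2 follows from Eq. (B3) with $B=512T^4$ and $R$ replaced by the constant $136T^2$. ∎

## Appendix D: Non-reciprocal coupling

### Proof of Theorem 3(a)

We choose the filters one at a time, each much slower than the previous ones. This follows the idea of Fisher and Fuller's theorem on stabilizing a matrix by diagonal scaling [21].

Let $\Delta_j$ be the leading $j\times j$ block of $\Delta$, and let $F=\{1,\dots,j-1\}$. Suppose $b_1,\dots,b_{j-1}$ have been chosen so that $\det\Delta_{j-1}$ has no zero with $\operatorname{Re}\lambda\ge0$. Then

$$
\frac{\det\Delta_j(\lambda)}{\det\Delta_{j-1}(\lambda)}=m_j\lambda^2+\frac\lambda{\alpha_j}+1-G(\lambda),\qquad G(\lambda)=P(\lambda)_{jF}\,\Delta_{j-1}(\lambda)^{-1}P(\lambda)_{Fj}, \tag{D1}
$$

where $G=0$ for $j=1$. The function $G$ does not depend on $b_j$. It is holomorphic near $0$. It is bounded on $\operatorname{Re}\lambda\ge0$, because $\Delta_{j-1}^{-1}$ is continuous there and tends to zero at infinity.

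We have $\Delta_{j-1}(0)^{-1}=\sum_{t\ge0}P_{FF}^t\ge0$ entrywise. Thus $G(0)$ is the probability that the Markov chain $P$, started at $j$, returns to $j$ before leaving $\{1,\dots,j\}$. By strong connectivity, $G(0)<1$ for $j<N$ and $G(0)=1$ for $j=N$. Also $P'(0)\le0$ and $\Delta_{j-1}'(0)\ge0$ entrywise, so the product rule gives $G'(0)\le0$.

Let $\lambda\ne0$ be a zero of Eq. (D1) with $\operatorname{Re}\lambda\ge0$. Since $|m_j\lambda+1/\alpha_j|\ge m_j|\lambda|$, we have $m_j|\lambda|^2\le1+\sup|G|$. Divide Eq. (D1) by $\lambda$ and take the real part. For large $m_j$ this gives

$$0=m_j\operatorname{Re}\lambda+\big(1-G(0)\big)\operatorname{Re}\frac1\lambda+\frac1{\alpha_j}-G'(0)+O(|\lambda|)\ge\frac1{\alpha_j}-O(m_j^{-1/2}),$$

which is impossible once $b_j\ge b_0$ is large enough.

For $j<N$, Eq. (D1) does not vanish at $\lambda=0$, and the induction continues. For $j=N$, it has a simple zero there, because $1/\alpha_N-G'(0)>0$. ∎

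### Proof of Theorem 3(b)

The characteristic equation of the ring is $\prod_k(1+\lambda+b_k\lambda^2)=e^{-N\tau\lambda}$. It holds whenever $f(\lambda)=2\pi i/N$, where

$$f(\lambda)=\tau\lambda+\frac1N\sum_k\log(1+\lambda+b_k\lambda^2)=(1+\tau)\lambda+\big(\bar b-\tfrac12\big)\lambda^2+O(\lambda^3)$$

and $\bar b$ is the mean of the $b_k$. The function $f$ is holomorphic and bounded on a disk about $0$, with radius and bound depending only on $\tau$ and $b_+$. It can therefore be inverted near $0$, uniformly in $N$ and in the $b_k$. This gives a root with

$$\operatorname{Re}\lambda=\frac{\bar b-1/2}{(1+\tau)^3}\Big(\frac{2\pi}N\Big)^2+O(N^{-3}).$$

Since $\bar b\ge b_->1/2$, the real part is positive for all large $N$. ∎
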